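\documentclass[preprint,3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Sig}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ov}{\overline{v}_\beta}
\newcommand{\uv}{\underline{v}_\beta}

\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{innerasmp}{Assumption}
\newenvironment{asmp}[1]
  {\renewcommand\theinnerasmp{#1}\innerasmp}{\endinnerasmp}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\begin{frontmatter}

\title{Uniform value and discounted approximation of zero-sum
  stochastic games with hidden regeneration and a better informed player}
\author{Claude}
\date{Autonomous unpublished manuscript}

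\begin{abstract}
  This note studies zero-sum stochastic games with a hidden Borel
  state, bounded costs, and finitely many actions and signals, in
  which one player sees everything that the other sees. Both players
  affect the transitions, and costs need not be observed. We assume
  that, with probability $\alpha$, the next $k$ signals and the
  resulting state are generated independently of the current state,
  possibly without either player noticing. Then the game has a uniform
  value that does not depend on the initial information. Limits of
  discount-optimal policies guarantee this value over every horizon,
  up to a total cost of order $k\alpha^{-3}\ln(4/\alpha)$. In
  particular, two conjectures of Mertens that are false in general
  hold for these games. If the better informed player observes the
  state, the order is at most $k\alpha^{-2}\ln^2(4/\alpha)$, and this
  power of $\alpha$ cannot be improved. An application is given to
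  inventory control with inaccurate records and adversarial demand.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Long-run average costs become tractable when the controlled system
regenerates. If some state is entered with probability at least
$\alpha$ at every step, then an average-cost Markov decision process
(MDP) is equivalent to an MDP with discount factor $1-\alpha$
\cite{ross}. Akian and Gaubert \cite{ag} obtained such a reduction for
perfect-information games in which a state has bounded hitting times.
Feinberg and Huang extended it to MDPs with general state spaces
\cite{fh19} and weakly continuous transition probabilities
\cite{fh18}. In all of these models the state is observed. This paper
asks whether discounted problems still determine the average-cost
problem when regenerations are hidden and the players have different
information.

For games with signals, the basic questions were posed by Mertens
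\cite{mertens}. He conjectured that the normalized finite-horizon and
discounted values have a common limit, and that a player who is better
informed than the other can guarantee this limit in all sufficiently
long games. Ziliotto \cite{ziliotto} disproved both conjectures with
an example in which all signals are public. A \emph{uniform value},
which both players can guarantee in all sufficiently long games, can
fail to exist even if one player observes the state \cite{sorin}.
With a better informed player, it is known to exist when the state is
constant \cite{am}, is an uncontrolled Markov chain \cite{renault06},
or is controlled by that player in a suitable sense
\cite{gov,renault12,rsv}. Each of these results limits the influence
of the other player on the dynamics.

For models in which all information is shared, ergodicity conditions
have been used instead. Optimality equations for partially observed
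MDPs are derived in \cite{borkar,dky,platzman} from reachability,
coupling, or contraction assumptions. The work closest to ours is that
of Chatterjee, Lurie, Saona, and Ziliotto \cite{clsz}, on finite games
with public actions and public signals. They prove that the uniform
value exists under a Doeblin condition on the common belief. They
verify that condition, and show that the value can be approximated,
for primitive games and for ergodic blind games. They also show that
weak ergodicity of the hidden state is not sufficient.

In this paper the better informed player may have private signals and
hidden actions, so there is no common belief, and both players control
the transitions. The sets of actions and signals are finite, and costs
are bounded. Our hypothesis, Assumption~\ref{asmp:r}, is a
minorization of the joint law of the signals and the state. When the
signals are generated by the new state and the actions, it follows
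from Ross's condition, however degenerate the signals are. It also
holds for the primitive and the ergodic blind games of \cite{clsz}.
Under this hypothesis we prove that there is a constant $w$ such that
limits of discount-optimal policies guarantee the total cost $nw$ up
to a fixed error $C$, for all horizons $n$ at once
(Theorem~\ref{thm:main}). Thus the uniform value exists, and both
conjectures of Mertens hold in this class. The constant $C$ does not
depend on the numbers of states, actions, or signals. To our
knowledge, even the convergence of the normalized values was not known
in this setting. In contrast with \cite{ag,fh18,fh19,ross}, we do not
obtain one equivalent discounted model: a fixed discount factor
$\beta$ gives an error of at most $(1-\beta)C$ per unit time.

Section~\ref{sec:model} defines the game. The main estimate, which
bounds the effect of the initial information on discounted values, is
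proved in Section~\ref{sec:disc}. Section~\ref{sec:avg} derives the
average-cost results and shows their limits. An inventory model is
treated in Section~\ref{sec:inv}.

\section{Model description}
\label{sec:model}

The \emph{state space} $\X$ is a Borel subset of a complete separable
metric space, and $\mathcal{P}(\X)$ is the set of probability measures
on it. The \emph{controller} minimizes costs and has a finite action
set $\A$. The \emph{opponent} maximizes costs and has a finite action
set $\B$. There are finite sets $\Y$ of \emph{public signals} and
$\Sig$ of \emph{private signals}.

At epoch $t=0,1,\dots$ the players simultaneously choose $a_t\in\A$
and $b_t\in\B$. The controller pays $c_t:=c(x_t,a_t,b_t)$, where $x_t$
is the state and $c$ is a Borel function with values in $[0,1]$. Then
$(x_{t+1},y_{t+1},s_{t+1})$ is drawn from a Borel transition
probability $q(\cdot\,|\,x_t,a_t,b_t)$ on $\X\times\Y\times\Sig$. The
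controller observes $(a_t,y_{t+1})$, and the opponent observes
$(a_t,b_t,y_{t+1},s_{t+1})$. Nothing else is observed. We say that
\emph{the opponent observes the state} if $x_{t+1}$ is a function of
$s_{t+1}$.

An \emph{initial law} $\rho$ is a joint distribution of $x_0$ and a
private signal $s_0$ for the opponent, which may take values in any
finite set. An initial public signal can be handled by conditioning on
it. If $s_0$ is constant, we identify $\rho$ with the distribution
$\mu\in\mathcal{P}(\X)$ of $x_0$, and we write $x$ for the point mass
at $x$.

\subsection{Objective functions}

A \emph{policy} assigns a distribution over a player's actions to each
finite sequence of that player's observations. Policies of the
controller and the opponent are denoted by $\pi$ and $\sigma$. Both
sets of policies are compact under pointwise convergence. By Kuhn's
theorem, a mixture of policies is equivalent to a policy. For
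$n=1,2,\dots$ and $\beta\in(0,1)$, let
\[
  V_n^{\pi,\sigma}(\rho):=\E_\rho^{\pi,\sigma}\sum_{t=0}^{n-1}c_t,
  \qquad
  v_\beta^{\pi,\sigma}(\rho):=
  \E_\rho^{\pi,\sigma}\sum_{t=0}^{\infty}\beta^tc_t .
\]
Once the states are integrated out, the $n$-epoch game is a finite
game with perfect recall, so it has a value $V_n(\rho)$. By uniform
approximation and compactness, the discounted game has a value
$v_\beta(\rho)$ and both players have optimal policies. These policies
are called \emph{$\beta$-optimal} for $\rho$.

A number $w$ is the \emph{uniform value} for $\rho$ if, for every
$\epsilon>0$, there are policies $\pi^*,\sigma^*$ such that
$V_n^{\pi^*,\sigma}(\rho)\le n(w+\epsilon)$ and
$V_n^{\pi,\sigma^*}(\rho)\ge n(w-\epsilon)$ for all $\pi,\sigma$ and
all $n$ beyond a threshold that depends only on $\epsilon$.

Two extreme discounted values will be used:
\[
  \uv:=\inf_{\mu\in\mathcal{P}(\X)}v_\beta(\mu),\qquad
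  \ov:=\min_\pi\,\sup_{x,\sigma}\,v_\beta^{\pi,\sigma}(x).
\]
The second corresponds to the game in which the opponent secretly
chooses the initial state. The minimum is attained, because a supremum
of continuous functions is lower semicontinuous. Let $\pi_\beta^\circ$
attain it. If $\mu_s$ is the conditional law of $x_0$ given $s_0=s$,
then
\begin{equation}\label{eq:types}
  v_\beta(\rho)=\min_\pi\sum_s\rho\{s_0=s\}
  \max_\sigma v_\beta^{\pi,\sigma}(\mu_s).
\end{equation}
Hence $\uv\le v_\beta(\rho)\le\ov$ for every initial law $\rho$.

\section{Discounted costs}
\label{sec:disc}

In this section there is no initial signal. A \emph{history} of length
$k$ is a sequence
$i=(a_0,b_0,y_1,s_1,\dots,a_{k-1},b_{k-1},y_k,s_k)$. Let $q_k(B|x,i)$
be the probability that the signals in $i$ occur and $x_k\in B$, when
$x_0=x$ and the actions in $i$ are applied. Let $r^{\pi,\sigma}(i)$ be
the product of the probabilities with which $\pi$ and $\sigma$ choose
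these actions along $i$. The joint law of the history and $x_k$ is
then $r^{\pi,\sigma}(i)q_k(\cdot|x,i)$.

\begin{asmp}{R}\label{asmp:r}
  There are an integer $k\ge1$, a number $\alpha\in(0,1]$, and finite
  measures $\nu(\cdot|i)$ on $\X$, indexed by the histories of length
  $k$, such that
  \begin{enumerate}[(i)]
  \item $q_k(\cdot|x,i)\ge\alpha\,\nu(\cdot|i)$ for all $x$ and $i$;
  \item $\sum_i r^{\pi,\sigma}(i)\,\nu(\X|i)=1$ for all $\pi$ and
    $\sigma$.
  \end{enumerate}
\end{asmp}

For $k=1$, this says that $q(\cdot|x,a,b)$ dominates $\alpha$ times a
probability measure that may depend on $(a,b)$ but not on $x$.

\begin{prp}\label{prp:suff}
  Suppose $q(dx',y,s|x,a,b)=p(dx'|x,a,b)\,Q(y,s|x',a,b)$ for
  transition probabilities $p$ and $Q$. Suppose also that, for each
  sequence $e$ of $k$ action pairs, the $k$-step kernel obtained from
  $p$ dominates $\delta\lambda_e$ at every initial state, where
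  $\delta>0$ and $\lambda_e\in\mathcal{P}(\X)$.
  \begin{enumerate}[(i)]
  \item If $k=1$, then Assumption~\ref{asmp:r} holds with
    $\alpha=\delta$, for every $Q$.
  \item If $Q(\cdot|x',a,b)\ge\eta\,Q_0(\cdot|a,b)$ for some $\eta>0$
    and some transition probability $Q_0$, then
    Assumption~\ref{asmp:r} holds with $\alpha=\delta\eta^k$.
  \end{enumerate}
\end{prp}
\begin{proof}
  Let $e$ consist of the actions in $i$. For (i), take
  $\nu(B|i):=\int_BQ(y_1,s_1|x',a_0,b_0)\lambda_e(dx')$. For (ii), take
  $\nu(B|i):=\lambda_e(B)\prod_{t<k}Q_0(y_{t+1},s_{t+1}|a_t,b_t)$.
\end{proof}

Statement (i) covers Ross's condition. Statement (ii) applies to an
aperiodic form of the hitting-time assumption in \cite{fh18}. Suppose
that a state $\ell$ is reached in expected time at most $K$ from every
state under every sequence of actions, and that
$p(\{\ell\}|\ell,a,b)\ge\gamma>0$. By Markov's inequality, one can
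then take $k=\lceil2K\rceil$ and $\delta=\gamma^k/2$.

The ergodic blind games of \cite{clsz} also fall under (ii). They have
a single signal, and all sufficiently long products of their
transition matrices have a positive column. In the primitive games of
\cite{clsz}, $\X$ is finite and all the numbers $q_k(\{x'\}|x,i)$ are
positive for some $k$. There $\nu$ can be taken to be uniform over
signals and states.

\subsection{Best responses}
\label{sec:br}

For the rest of this section, let Assumption~\ref{asmp:r} hold and fix
$\beta$. A \emph{period} consists of $k$ consecutive epochs, and only
histories made up of whole periods are considered. Let $I_n$ and $X_n$
be the history and the state after $n$ periods. The continuations of
$\pi$ and $\sigma$ after a history $i$ are denoted by $\pi_i$ and
$\sigma_i$. The policy $\pi_i$ depends only on the part of $i$ that
the controller observes.

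We apply the splitting technique \cite{nummelin} to the Markov chain
$(I_n,X_n)$. At step $n$, draw $\xi_n\in\{0,1\}$ independently of the
past, with $\P\{\xi_n=1\}=\alpha$. If $I_n=i$ and $\xi_n=1$, the
history $i'$ of the next period and the state $X_{n+1}$ are drawn from
$r^{\pi_i,\sigma_i}(i')\nu(\cdot|i')$. This event is called a
\emph{regeneration}. If $\xi_n=0$, they are drawn from the normalized
remainder of their conditional law. Let $\mathcal{F}_n$ be generated
by $I_n$, $X_0,\dots,X_n$, and $\xi_0,\dots,\xi_{n-1}$. The
conditional law of $(I_n,X_n)_{n\ge1}$ given $\xi_0=1$ does not depend
on the initial state. It is denoted by $\P_\nu^{\pi,\sigma}$.

Normalize the discounted costs by setting
\[
  S:=\frac{\ov-\uv}{k},\qquad
  g^{\pi,\sigma}(x):=\frac{v_\beta^{\pi,\sigma}(x)-\uv}{k},\qquad
  g_n:=g^{\pi_{I_n},\sigma_{I_n}}(X_n).
\]
The discounted cost of one period lies in $[0,k]$, and so does
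$(1-\beta^k)v_\beta^{\pi,\sigma}(x)$ for all $\pi,\sigma,x$. Therefore
\begin{equation}\label{eq:drift}
  \bigl|\,g_n-\E[g_{n+1}|\mathcal{F}_n]\,\bigr|\le1 .
\end{equation}

As in the dual approach to games with incomplete information
\cite{demeyer}, a policy of the controller will be described by what
the opponent can obtain against it. Let
\begin{align*}
  f^\pi(\mu)&:=\max_\sigma\int_\X g^{\pi,\sigma}\,d\mu, &
  m(\pi)&:=\inf_{\mu\in\mathcal{P}(\X)}f^\pi(\mu),\\
  G(\pi)&:=\max_\sigma\E_\nu^{\pi,\sigma}g_1, &
  R(\pi)&:=\sup_{i,x}f^{\pi_i}(x).
\end{align*}
These quantities are finite because $\beta<1$. The definition of $\uv$
gives $f^\pi\ge0$.

Under $\P_\mu^{\pi,\sigma}$ or $\P_\nu^{\pi,\sigma}$, let $\mu_n$ be
the conditional law of $X_n$ given $I_n$, and let
$f_n:=f^{\pi_{I_n}}(\mu_n)$. Since $I_n$ lists all the actions,
Bayes' formula for $\mu_n$ does not involve the policies. We have
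\begin{equation}\label{eq:fg}
  f_n\ge0,\qquad f_n\ge\E[g_n|I_n].
\end{equation}
The opponent knows both $\pi_{I_n}$ and $\mu_n$, and so can switch to
a best response after any history. In particular,
$G(\pi)=\max_\sigma\E_\nu^{\pi,\sigma}f_1\ge0$. Let
$\tau\in\{1,\dots,N\}$ be a stopping time with respect to $(I_n)$.
Applying \eqref{eq:drift} to the policy that follows $\sigma$ and
switches at $\tau$ gives
\begin{equation}\label{eq:super}
  \E_\mu^{\pi,\sigma}f_\tau\le f^\pi(\mu)+N,\qquad
  \E_\nu^{\pi,\sigma}f_\tau\le G(\pi)+N .
\end{equation}

Call $\pi$ \emph{sound} if $m(\pi_i)\le S$ for every history $i$.

\begin{prp}\label{prp:sound}
  For every policy $\pi$ there is a sound policy $\hat\pi$ with
  $f^{\hat\pi}\le f^\pi$.
\end{prp}
\begin{proof}
  Modify $\pi$ in stages $n=0,1,\dots$. At stage $n$, replace by
  $\pi_\beta^\circ$ every continuation after $n$ periods for which
  $m>S$. Since $f^{\pi_\beta^\circ}\le S$, this lowers the
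  corresponding function $f$ at every $\mu$. The identity
  \[
    \uv+kf^\pi(\mu)=\max_\sigma\E_\mu^{\pi,\sigma}
    \Bigl[\,\sum_{t<nk}\beta^tc_t+\beta^{nk}(\uv+kf_n)\Bigr],
  \]
  and its analogues for the continuations of $\pi$, show that $f$ does
  not increase at any shorter history. So after stage $n$ we have
  $m\le S$ at all histories of at most $n$ periods. Stage $n$ changes
  no decision before epoch $nk$. Hence the policies converge to a
  policy $\hat\pi$ and, since $\beta<1$, the functions $f$ converge
  uniformly at each fixed history.
\end{proof}

The next statement shows that a suitable best response does not
perform too badly when it is used from the wrong initial state.

\begin{prp}\label{prp:bounded}
  For all $\pi$ and $\mu$, the maximum defining $f^\pi(\mu)$ is
  attained by a policy $\sigma$ such that
  \[
    |g^{\pi_i,\sigma_i}(x)|\le(R(\pi)+1)/\alpha
    \qquad\text{for all } i \text{ and } x .
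  \]
\end{prp}
\begin{proof}
  Take a best response for $\mu$. After a one-period history of
  positive probability, its continuation is a best response for the
  posterior. After a one-period history of probability zero, replace
  the continuation by a best response for an arbitrary distribution.
  This does not change the payoff. Repeat the procedure inside each
  continuation and pass to the limit. The result is a best response
  $\sigma$ for $\mu$ such that each $\sigma_i$ is a best response to
  $\pi_i$ for some distribution. Since $f\ge0$,
  \[
    0\le\sup_xg^{\pi_i,\sigma_i}(x)\le R:=R(\pi)
    \qquad\text{for all } i.
  \]
  Let $\underline g:=\inf_{i,x}g^{\pi_i,\sigma_i}(x)$, which is
  finite. Compare two initial states $x,x'$. The normalized costs of
  the first period differ by at most one, and the continuation costs
  on the event $\xi_0=1$ have the same expectation. Thus
  \[
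    g^{\pi_i,\sigma_i}(x)-g^{\pi_i,\sigma_i}(x')
    \le1+(1-\alpha)(R-\underline g).
  \]
  Taking suprema gives $-\underline g\le1+(1-\alpha)(R-\underline g)$,
  that is, $R-\underline g\le(R+1)/\alpha$. The claim follows because
  $R\ge0$.
\end{proof}

The opponent may never learn whether a regeneration has occurred.
Nevertheless, the opponent can collect almost all that a regeneration
is worth.

\begin{prp}\label{prp:regen}
  For every policy $\pi$ and every integer $T\ge1$,
  \begin{equation}\label{eq:regen}
    \alpha G(\pi)\le m(\pi)+2T+(1-\alpha)^{T/2}\,
    \frac{R(\pi)+1}{\alpha}.
  \end{equation}
  If the opponent observes the state, then
  $\alpha G(\pi)\le m(\pi)+2$.
\end{prp}
\begin{proof}
  Let $\sigma$ maximize $\E_\nu^{\pi,\sigma}f_1$ in the first period.
  Let it continue with the policy of Proposition~\ref{prp:bounded} for
  the posterior under $\P_\nu^{\pi,\sigma}$, or for an arbitrary
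  distribution if the posterior is undefined. Then
  $\E_\nu^{\pi,\sigma}g_1=G(\pi)$, and
  $|g_T|\le\Lambda:=(R(\pi)+1)/\alpha$ at all histories and states.

  Now use $(\pi,\sigma)$ from an arbitrary $\mu$, and put
  \begin{equation}\label{eq:U}
    U_n:=\P_\mu\{\xi_0=1|I_n,X_n\},\qquad
    \bar U_n:=\P_\mu\{\xi_0=1|I_n\}.
  \end{equation}
  By \eqref{eq:super} and \eqref{eq:fg},
  \begin{align*}
    f^\pi(\mu)+T&\ge\E_\mu f_T\ge\E_\mu[\bar U_Tf_T]
      \ge\E_\mu[\bar U_Tg_T]\\
    &\ge\E_\mu[U_Tg_T]-\Lambda\,\E_\mu|U_T-\bar U_T| .
  \end{align*}
  Since $g_T$ is a function of $(I_T,X_T)$, inequality
  \eqref{eq:drift} yields
  \[
    \E_\mu[U_Tg_T]=\E_\mu[\xi_0g_T]=\alpha\,\E_\nu g_T
    \ge\alpha(G(\pi)-T).
  \]
  Lemma~\ref{lem:forget} in the Appendix gives
  $\E_\mu|U_T-\bar U_T|\le(1-\alpha)^{T/2}$. Taking the infimum over
  $\mu$ proves \eqref{eq:regen}. If the opponent observes the state,
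  then $U_1=\bar U_1$, and we take $T=1$.
\end{proof}

From now on, let
\[
  T:=\bigl\lceil(2/\alpha)\ln(64/\alpha^4)\bigr\rceil,\qquad
  \varepsilon:=(1-\alpha)^{T/2}\le\alpha^4/64 .
\]

\begin{cor}\label{cor:range}
  Every sound policy $\pi$ satisfies $R(\pi)+1\le2(S+4T)/\alpha$.
\end{cor}
\begin{proof}
  Write $R:=R(\pi)$. By \eqref{eq:drift} and the splitting,
  $g^{\pi_i,\sigma}(x)\le1+\alpha G(\pi_i)+(1-\alpha)R$ for all
  $i,\sigma,x$. Apply \eqref{eq:regen} to $\pi_i$, use
  $m(\pi_i)\le S$ and $R(\pi_i)\le R$, and take the supremum. This
  gives
  \[
    \alpha(R+1)\le2+S+2T+\varepsilon(R+1)/\alpha .
  \]
  It remains to note that $\varepsilon/\alpha\le\alpha/2$ and
  $T\ge1$.
\end{proof}

\subsection{A bound that is uniform in the discount factor}

Let $L:=\ln(4/\alpha)$ and $C:=600\,k\alpha^{-3}L$. If the opponent
observes the state, every statement below also holds with
$C:=240\,k\alpha^{-2}L^2$.

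\begin{thm}\label{thm:span}
  Suppose Assumption~\ref{asmp:r} holds. Then $\ov-\uv\le C$ for all
  $\beta\in(0,1)$.
\end{thm}

The idea is to let the controller act as if the initial distribution
were the most favorable one, and fall back on $\pi_\beta^\circ$ once
$m(\pi_{I_n})$ is large. The controller can compute this quantity
without knowing the opponent's policy. While it is small,
Proposition~\ref{prp:regen} shows that a regeneration is worth little
to the opponent. If $S$ were large, a mixture of such policies would
therefore improve on $\pi_\beta^\circ$.

\begin{proof}
  Let $J:=\lceil\log_2(4/\alpha)\rceil$ and $N:=JT$. We will show that
  \begin{equation}\label{eq:goal}
    S\le32T/\alpha^2+12N/\alpha,
  \end{equation}
  and that $32T$ can be replaced by $32$ if the opponent observes the
  state. We may assume that $S\ge4T$.

  \emph{Step 1: the policies.} By the definition of $\uv$ and
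  Proposition~\ref{prp:sound}, there is a sound policy $\pi$ with
  $m(\pi)\le1$. Corollary~\ref{cor:range} gives $R+1\le4S/\alpha$,
  where $R:=R(\pi)$. By Proposition~\ref{prp:regen},
  \begin{equation}\label{eq:kappa}
    \alpha G(\pi_i)\le m(\pi_i)+\kappa\qquad\text{for all } i,
  \end{equation}
  where $\kappa:=2T+\alpha^2S/16$ in general, and $\kappa:=2$ if the
  opponent observes the state. Put
  \[
    \theta:=2(G(\pi)+N),\qquad
    \tau:=\inf\{n\ge1: m(\pi_{I_n})>\theta\}.
  \]
  This is a stopping time for the controller. For $j=1,\dots,J$, let
  $\pi^j$ be the following policy. If $\tau\le jT$, it follows $\pi$
  for $\tau$ periods and then starts $\pi_\beta^\circ$. Otherwise it
  follows $\pi$ forever.

  Fix $x$ and $\sigma$. Write $\P$ and $\E$ for $\P_x^{\pi,\sigma}$
  and its expectation, and let $p_j:=\P\{\tau>jT\}$, so that $p_0=1$.
  Apply \eqref{eq:drift} to $(\pi^j,\sigma)$ up to the time
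  $\min\{\tau,jT\}$. Until then $\pi^j$ agrees with $\pi$, and after a
  switch the normalized continuation cost is at most $S$. Hence
  \begin{equation}\label{eq:switch}
    g^{\pi^j,\sigma}(x)\le N+S(1-p_j)+\E[g_{jT};\,\tau>jT],
  \end{equation}
  where $g_{jT}$ refers to the pair $(\pi,\sigma)$.

  \emph{Step 2: the controller does not always switch.} On the event
  $\tau\le N$ we have $f_\tau\ge m(\pi_{I_\tau})>\theta$. By
  \eqref{eq:super}, applied to $\min\{\tau,N\}$,
  \[
    \theta\,\P_\nu^{\pi,\sigma}\{\tau\le N\}\le G(\pi)+N=\theta/2 .
  \]
  Since $\xi_0=1$ with probability $\alpha$, it follows that
  \begin{equation}\label{eq:survive}
    p_J\ge\alpha/2 .
  \end{equation}

  \emph{Step 3: the cost when there is no switch.} For
  $(j-1)T\le n<jT$, let $A_n$ be the event that $\tau>n$ and that $n$
  is the first index not smaller than $(j-1)T$ with $\xi_n=1$. These
  events are disjoint, and their union has probability at most
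  $p_{j-1}$. Given $\mathcal{F}_n$ and $\xi_n=1$, the future has the
  law $\P_\nu^{\pi_{I_n},\sigma_{I_n}}$. The event $\tau>jT$ is
  determined by $I_{jT}$. Also, $m(\pi_{I_n})\le\theta$ on $A_n$; for
  $n=0$ this holds because $m(\pi)\le1\le\theta$. Therefore
  \eqref{eq:fg}, \eqref{eq:super}, and \eqref{eq:kappa} imply that, on
  $A_n$,
  \[
    \E\bigl[g_{jT}\mathbf{1}\{\tau>jT\}\,\big|\,\mathcal{F}_n,\xi_n\bigr]
    \le\E_\nu^{\pi_{I_n},\sigma_{I_n}}f_{jT-n}
    \le G(\pi_{I_n})+T\le\frac{\theta+\kappa}{\alpha}+T .
  \]
  The probability that $\tau>(j-1)T$ and none of these $T$ periods has
  a regeneration is $p_{j-1}\varepsilon^2$. On that event we use
  $g_{jT}\le R$. Thus
  \begin{equation}\label{eq:Gamma}
    \E[g_{jT};\,\tau>jT]\le\Gamma p_{j-1},\qquad
    \Gamma:=\frac{\theta+\kappa}{\alpha}+T+\varepsilon^2R .
  \end{equation}

  \emph{Step 4: mixing.} Suppose first that $S\ge2\Gamma$. Let
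  $\bar\pi$ be the mixture that selects $\pi^j$ with probability
  $2^{j-1}/(2^J-1)$. By \eqref{eq:switch} and \eqref{eq:Gamma},
  \[
    g^{\bar\pi,\sigma}(x)
    \le N+S-\frac{S}{2^J-1}\sum_{j=1}^J
      \bigl(2^{j-1}p_j-2^{j-2}p_{j-1}\bigr).
  \]
  The sum equals $2^{J-1}p_J-1/2$. By \eqref{eq:survive} and
  $2^J\ge4/\alpha$, this is at least $2^{J-3}\alpha$. Hence
  $g^{\bar\pi,\sigma}(x)\le N+S-\alpha S/8$. The policy $\bar\pi$ does
  not depend on $x$ or $\sigma$, and
  $\sup_{x,\sigma}g^{\bar\pi,\sigma}(x)\ge S$ by the definition of
  $\ov$. So $S\le8N/\alpha$, which is sufficient in both cases.

  Suppose now that $S<2\Gamma$. By \eqref{eq:kappa},
  $\theta\le2(1+\kappa)/\alpha+2N$. Since
  $\varepsilon^2R\le S/1024$,
  \[
    \Gamma\le\frac{2+3\kappa}{\alpha^2}+\frac{3N}{\alpha}+\frac{S}{1024}
    \le\frac{8T}{\alpha^2}+\frac{3N}{\alpha}+\frac S4 .
  \]
  If $\kappa=2$, then $8T$ can be replaced by $8$. Together with
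  $S<2\Gamma$, this proves both forms of \eqref{eq:goal}.

  Finally, $T\le8L/\alpha$ and $J\le2.2L$, so
  $12N/\alpha\le216L^2/\alpha^2$. Using $\alpha L\le\ln4\le L$, we
  obtain $S\le600L/\alpha^3$ in general, and $S\le240L^2/\alpha^2$ if
  the opponent observes the state.
\end{proof}

\section{Average costs per unit time}
\label{sec:avg}

By a \emph{limit} of policies indexed by $\beta$ we mean a pointwise
limit along some sequence $\beta\uparrow1$. Limits exist by
compactness.

\begin{thm}\label{thm:main}
  Suppose Assumption~\ref{asmp:r} holds. Then there is a constant $w$
  such that the following statements hold for every initial law
  $\rho$.
  \begin{enumerate}[(i)]
  \item If $\pi^*$ and $\sigma^*$ are limits of $\beta$-optimal
    policies for $\rho$, then
    \begin{equation}\label{eq:guarantee}
      V_n^{\pi^*,\sigma}(\rho)\le nw+C,\qquad
      V_n^{\pi,\sigma^*}(\rho)\ge nw-C
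    \end{equation}
    for all $\pi$, $\sigma$, and $n$. In particular, $w$ is the
    uniform value. Any limit of the policies $\pi_\beta^\circ$ can
    also serve as $\pi^*$, for all $\rho$ simultaneously.
  \item For all $n$ and $\beta$,
    \[
      |V_n(\rho)-nw|\le C,\qquad
      |(1-\beta)v_\beta(\rho)-w|\le(1-\beta)C .
    \]
  \item Fix $\beta$. Let $\tilde\pi$ follow $\pi_\beta^\circ$ and,
    independently after each epoch, restart it with probability
    $1-\beta$. Then
    \[
      \limsup_{n\to\infty}\,\sup_\sigma\frac1n
      V_n^{\tilde\pi,\sigma}(\rho)\le w+(1-\beta)C .
    \]
  \end{enumerate}
\end{thm}
\begin{proof}
  Let $\pi_\beta$ be $\beta$-optimal for $\rho$ or equal to
  $\pi_\beta^\circ$. In either case it keeps the discounted cost at or
  below $\ov$. The opponent can follow any $\sigma$ for $n$ epochs and
  then use a best response, whose conditional discounted cost is at
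  least $\uv$. By Theorem~\ref{thm:span},
  \begin{equation}\label{eq:up}
    \E_\rho^{\pi_\beta,\sigma}\sum_{t<n}\beta^tc_t
    \le\ov-\beta^n\uv\le(1-\beta^n)\uv+C .
  \end{equation}
  Let $\sigma_\beta$ be $\beta$-optimal for $\rho$. The controller can
  follow any $\pi$ for $n$ epochs and then start $\pi_\beta^\circ$, so
  \begin{equation}\label{eq:down}
    \E_\rho^{\pi,\sigma_\beta}\sum_{t<n}\beta^tc_t
    \ge\uv-\beta^n\ov\ge(1-\beta^n)\uv-C .
  \end{equation}

  Let $w$ be a limit point of $(1-\beta)\uv\in[0,1]$ as
  $\beta\uparrow1$. Pass to the limit in \eqref{eq:up} and
  \eqref{eq:down} along a subsequence on which the policies also
  converge. This gives \eqref{eq:guarantee} for the limiting policies,
  and hence $|V_n(\rho)-nw|\le C$. Thus $w=\lim_nV_n(\rho)/n$, so the
  limit point is unique and $(1-\beta)\uv\to w$. Statement (i) now
  follows from \eqref{eq:up} and \eqref{eq:down} for arbitrary limits
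  of the policies.

  The identity
  $v_\beta^{\pi,\sigma}=(1-\beta)\sum_{n\ge1}\beta^{n-1}V_n^{\pi,\sigma}$
  and \eqref{eq:guarantee} complete the proof of (ii). Applied to a
  limit of the policies $\pi_\beta^\circ$, they also give
  $(1-\beta)\ov\le w+(1-\beta)C$.

  For (iii), divide time into cycles separated by the restarts. Given
  the entire past at the beginning of a cycle, the expected cost of
  the cycle is a $\beta$-discounted cost of $\pi_\beta^\circ$, and so
  is at most $\ov$. The expected number of cycles that begin before
  epoch $n$ is $1+(n-1)(1-\beta)$. Hence
  $V_n^{\tilde\pi,\sigma}(\rho)\le[1+(n-1)(1-\beta)]\ov$.
\end{proof}

For a finite state space and rational data, statement (ii) shows that
$w$ can be computed to within $\epsilon$ by solving one finite game of
horizon $\lceil C/\epsilon\rceil$. Without an assumption on the
dynamics, the approximation problem is undecidable even for one player
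\cite{mhc}.

To state the optimality equation, let $\X$ be finite. Let $\mathbb{D}$
be the set of finitely supported probability measures on
$\mathcal{P}(\X)$, with the Wasserstein metric induced by the
$\ell_1$-norm. Each $\zeta\in\mathbb{D}$ defines an initial law: draw
$\mu$ from $\zeta$, reveal it to the opponent, and draw $x_0$ from
$\mu$. Suppose the controller chooses $a$, and the opponent chooses
$b$ with probability $\phi(b|\mu)$. Let $c(\zeta,a,\phi)$ be the
expected cost and $P(y|\zeta,a,\phi)$ the probability of the public
signal $y$. Let $\zeta_{a,\phi,y}\in\mathbb{D}$ be the conditional
law, given $y$, of the opponent's posterior on $x_1$.

\begin{cor}\label{cor:acoe}
  Suppose $\X$ is finite and Assumption~\ref{asmp:r} holds. Then there
  is a Lipschitz function $h:\mathbb{D}\to[0,C]$ such that, for all
  $\zeta\in\mathbb{D}$,
  \[
    w+h(\zeta)=\sup_\phi\min_{a\in\A}\Bigl[c(\zeta,a,\phi)
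    +\sum_{y\in\Y}P(y|\zeta,a,\phi)\,h(\zeta_{a,\phi,y})\Bigr].
  \]
\end{cor}
\begin{proof}
  Let $h_\beta:=v_\beta-\uv$, so that $0\le h_\beta\le C$. By
  \eqref{eq:types} and Proposition~\ref{prp:sound}, $h_\beta(\zeta)$
  is the minimum of $k\int f^\pi d\zeta$ over sound policies $\pi$. By
  Proposition~\ref{prp:bounded} and Corollary~\ref{cor:range}, each
  such $f^\pi$ is a maximum of linear functions with Lipschitz
  constant at most $2(C/k+4T)/\alpha^2$. So the functions $h_\beta$
  have a common Lipschitz constant. Since $\mathbb{D}$ is totally
  bounded, they converge uniformly to a Lipschitz function $h$ along
  some sequence $\beta\uparrow1$.

  In the formula
  $v_\beta(\zeta)=\max_\sigma\min_\pi v_\beta^{\pi,\sigma}(\zeta)$,
  the opponent can choose a continuation separately for each pair
  $(a,y)$. By \eqref{eq:types}, the continuation game has the value
  $v_\beta(\zeta_{a,\phi,y})$. Therefore
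  \[
    (1-\beta)\uv+h_\beta(\zeta)=\sup_\phi\min_{a\in\A}
    \Bigl[c(\zeta,a,\phi)+\beta\sum_yP(y|\zeta,a,\phi)\,
    h_\beta(\zeta_{a,\phi,y})\Bigr],
  \]
  and we pass to the limit.
\end{proof}

\subsection{Limits of the results}

For an MDP with an observed state that satisfies Ross's condition, the
error in Theorem~\ref{thm:main}(ii) is of order at most $\alpha^{-1}$.
The next statement shows that the power $\alpha^{-2}$ is necessary in
our setting, already when the opponent observes the state. For a
general opponent we have not determined the best exponent, which lies
between $2$ and $3$.

\begin{prp}\label{prp:lower}
  Let $K\ge4$ be even. There is a finite game in which the opponent
  observes the state and Assumption~\ref{asmp:r} holds with $k=1$ and
  $\alpha=1/K$, such that $nw-V_n(x)\ge\alpha^{-2}/16$ for $n=K^2/4$
  and every state $x$.
\end{prp}
\begin{proof}
  Let $\X=\B=\{1,\dots,K\}$ and $x_{t+1}=s_{t+1}=b_t$. The controller
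  chooses a set $a\subset\X$ with $K/2$ elements and pays
  $\mathbf{1}\{x\notin a\}$. Let $\Y=\X\times\{0,1\}$. If $b=x$, the
  public signal is uniform on $\X\times\{0\}$. If $b\ne x$, it is
  $(b,0)$ with probability $1/K$, and otherwise it is the \emph{alarm}
  $(b,1)$. From every state, the signal $(b,0)$ has probability $1/K$,
  so Assumption~\ref{asmp:r} holds.

  A uniformly random set costs $1/2$ per epoch. If $x_0$ is uniform
  and known only to the opponent, then never changing the state forces
  the cost $1/2$ per epoch. By Theorem~\ref{thm:main}, $w=1/2$.

  Now let $x_0$ be known. The controller keeps a list, in which
  repetitions are allowed, and plays a set that contains the list.
  Initially the list consists of $x_0$. An alarm $(j,1)$ replaces it
  by the single entry $j$. A signal $(j,0)$ appends $j$, unless the
  list already has $K/2$ entries. Call epoch $t$ a \emph{trial} if the
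  list is full and $b_t\ne x_t$. The state remains on the list until
  the first trial that produces no alarm. Up to and including that
  trial, the $l$-th trial occurs no earlier than epoch $lK/2-1$. Each
  trial avoids the alarm with conditional probability $1/K$. Hence
  $\E c_t\le2t/K^2$ against every policy, and
  $V_n(x_0)\le n^2/K^2$. For $n=K^2/4$ this gives
  $nw-V_n(x_0)\ge K^2/8-K^2/16=K^2/16$.
\end{proof}

\begin{remark}
  Theorem~\ref{thm:main} fails if Assumption~\ref{asmp:r} is replaced
  by a hitting-time bound for the state alone, and also if neither
  player is better informed. In both examples below,
  $\X=\A=\{0,1\}$ and the cost is $\mathbf{1}\{a\ne x\}$.

  The first is a version of Kaijser's example \cite{kaijser}, with no
  opponent. Let $x_1,x_2,\dots$ be independent and uniform, so that
  the mean hitting times are at most $2$, and let
  $y_{t+1}=x_t+x_{t+1}\bmod 2$. The optimal average cost is $0$ if
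  $x_0$ is known, and $1/2$ if $x_0$ is uniform.

  For the second, let $\B=\{0,1\}$, $x_{t+1}=b_t$, and $\alpha<1/2$.
  Each change of state is announced to the controller with probability
  $1-\alpha$. In all other cases the controller's signal is blank. The
  one-step minorization holds. Suppose, however, that the opponent
  sees only the states. From a uniform initial state, the opponent
  guarantees $1/2$ per epoch by never changing it. From a known
  initial state, let the controller play the last state that was
  announced, or $x_0$ if there was none. An error requires that the
  latest change went unannounced. This has probability at most
  $\alpha$, since the opponent's actions are independent of the coin
  tosses that govern the announcements. So no constant $w$ works for
  both initial laws.
\end{remark}

\section{Capacitated inventory control with inaccurate records and
  adversarial demand}
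\label{sec:inv}

Consider the following variant of the lost-sales model in \cite{fh18}.
The inventory level lies in $\X=[0,\bar x]$, where $\bar x>0$, and
orders are chosen from a finite set $\A\subset[0,M]$. With demand
$D_{t+1}\ge0$, the next level is
\[
  x_{t+1}=\min\{(x_t+a_t-D_{t+1})^+,\,\bar x\}.
\]
The manager does not see this level, the demand, or the cost. The only
observation is a reading $y_{t+1}$ from a finite set, drawn from
$Q(\cdot|x_{t+1})$.

The demand distribution is uncertain. At each epoch, an opponent who
knows all past orders and readings secretly selects one of finitely
many Borel kernels $F_b(\cdot|x)$, $b\in\B$. The demand is then drawn
from $F_{b_t}(\cdot|x_t)$, and so may depend on the true inventory
level. The expected one-step cost may include fixed and per-unit
ordering costs, holding costs, and lost-sales penalties. It is assumed
to be Borel and bounded, and is scaled to $[0,1]$.

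\begin{asmp}{D}\label{asmp:d}
  There are $\Delta,\gamma>0$ such that
  $F_b([M+\Delta,\infty)|x)\ge\gamma$ for all $b$ and $x$. In
  addition, either $\Delta\ge\bar x$, or some reading $y^0$, such as a
  failed count, satisfies $Q(y^0|x)\ge\eta>0$ for all $x$.
\end{asmp}

\begin{thm}
  Suppose Assumption~\ref{asmp:d} holds. Then the conclusions of
  Theorem~\ref{thm:main} hold for the inventory model. In particular,
  every limit of the policies $\pi_\beta^\circ$ minimizes the
  worst-case average cost for every initial inventory distribution.
\end{thm}
\begin{proof}
  Let $k:=\lceil\bar x/\Delta\rceil$. After $k$ consecutive demands of
  at least $M+\Delta$, the inventory is zero. This happens with
  probability at least $\gamma^k$, whatever the initial level and the
  actions. If $\Delta\ge\bar x$, then
  Proposition~\ref{prp:suff}(i) gives Assumption~\ref{asmp:r} with
  $k=1$ and $\alpha=\gamma$. Otherwise,
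  Proposition~\ref{prp:suff}(ii) gives it with
  $\alpha=(\gamma\eta)^k$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ag} M. Akian and S. Gaubert. Policy iteration for perfect
  information stochastic mean payoff games with bounded first return
  times is strongly polynomial. arXiv:1310.4953, 2013.

\bibitem{am} R. J. Aumann and M. Maschler. \emph{Repeated Games with
    Incomplete Information}. MIT Press, 1995.

\bibitem{borkar} V. S. Borkar. Average cost dynamic programming
  equations for controlled Markov chains with partial observations.
  \emph{SIAM J. Control Optim.}, 39:673--681, 2000.

\bibitem{clsz} K. Chatterjee, D. Lurie, R. Saona, and B. Ziliotto.
  Approximating the uniform value in hidden stochastic games with
  Doeblin condition. arXiv:2602.06480, 2026.

\bibitem{cohen} J. E. Cohen, Y. Iwasa, G. Rautu, M. B. Ruskai,
  E. Seneta, and G. Zbaganu. Relative entropy under mappings by
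  stochastic matrices. \emph{Linear Algebra Appl.}, 179:211--235,
  1993.

\bibitem{demeyer} B. De Meyer. Repeated games, duality and the central
  limit theorem. \emph{Math. Oper. Res.}, 21:237--251, 1996.

\bibitem{dky} Y. E. Demirci, A. D. Kara, and S. Y\"uksel. Average cost
  optimality of partially observed MDPs: contraction of non-linear
  filters, optimal solutions and approximations. arXiv:2312.14111,
  2023.

\bibitem{fh18} E. A. Feinberg and J. Huang. Reduction of total-cost
  and average-cost MDPs with weakly continuous transition
  probabilities to discounted MDPs. arXiv:1711.06803, 2017.

\bibitem{fh19} E. A. Feinberg and J. Huang. On the reduction of
  total-cost and average-cost MDPs to discounted MDPs.
  arXiv:1507.00664, 2015.

\bibitem{gov} F. Gensbittel, M. Oliu-Barton, and X. Venel. Existence
  of the uniform value in zero-sum repeated games with a more informed
  controller. \emph{J. Dyn. Games}, 1:411--445, 2014.

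\bibitem{kaijser} T. Kaijser. A limit theorem for partially observed
  Markov chains. \emph{Ann. Probab.}, 3:677--696, 1975.

\bibitem{mhc} O. Madani, S. Hanks, and A. Condon. On the
  undecidability of probabilistic planning and related stochastic
  optimization problems. \emph{Artificial Intelligence}, 147:5--34,
  2003.

\bibitem{mertens} J.-F. Mertens. Repeated games. In \emph{Proceedings
    of the International Congress of Mathematicians (Berkeley, 1986)},
  pages 1528--1577. Amer. Math. Soc., 1987.

\bibitem{nummelin} E. Nummelin. A splitting technique for Harris
  recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete},
  43:309--318, 1978.

\bibitem{platzman} L. K. Platzman. Optimal infinite-horizon
  undiscounted control of finite probabilistic systems. \emph{SIAM J.
    Control Optim.}, 18:362--380, 1980.

\bibitem{renault06} J. Renault. The value of Markov chain games with
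  lack of information on one side. \emph{Math. Oper. Res.},
  31:490--512, 2006.

\bibitem{renault12} J. Renault. The value of repeated games with an
  informed controller. \emph{Math. Oper. Res.}, 37:154--179, 2012.

\bibitem{rsv} D. Rosenberg, E. Solan, and N. Vieille. Stochastic games
  with a single controller and incomplete information. \emph{SIAM J.
    Control Optim.}, 43:86--110, 2004.

\bibitem{ross} S. M. Ross. Non-discounted denumerable Markovian
  decision models. \emph{Ann. Math. Statist.}, 39:412--423, 1968.

\bibitem{sorin} S. Sorin. ``Big Match'' with lack of information on
  one side (part I). \emph{Internat. J. Game Theory}, 13:201--255,
  1984.

\bibitem{ziliotto} B. Ziliotto. Zero-sum repeated games:
  counterexamples to the existence of the asymptotic value and the
  conjecture $\mathrm{maxmin}=\lim v_n$. \emph{Ann. Probab.},
  44:1107--1133, 2016.

\end{thebibliography}

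\section*{Appendix}

The following lemma is a conditional version of the known fact that a
Markov kernel with a minorization contracts the $\chi^2$-divergence;
see \cite{cohen}. We use the split chain of Section~\ref{sec:br}.

\begin{lem}\label{lem:forget}
  Suppose Assumption~\ref{asmp:r} holds. For all $\mu$, $\pi$,
  $\sigma$, and $n\ge1$, the random variables in \eqref{eq:U} satisfy
  $\E_\mu^{\pi,\sigma}(U_n-\bar U_n)^2\le(1-\alpha)^n$.
\end{lem}
\begin{proof}
  Let $W_n:=U_n-\bar U_n$, so that $\E[W_n|I_n]=0$. For $n=1$,
  \[
    \E W_1^2\le\operatorname{Var}U_1\le\operatorname{Var}\xi_0
    \le1-\alpha .
  \]
  Let $n\ge1$. Given $(I_n,X_n)$, the pair $(I_{n+1},X_{n+1})$ is
  independent of $\xi_0$. Hence $U_{n+1}=\E[U_n|I_{n+1},X_{n+1}]$. For
  every bounded Borel function $\psi$, the conditional expectation
  $\E[\xi_n\psi(I_{n+1},X_{n+1})|\mathcal{F}_n]$ is a function of
  $I_n$ alone. Therefore $\E[\xi_nW_n|I_{n+1},X_{n+1}]=0$, and
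  \[
    U_{n+1}-\bar U_n=\E\bigl[(1-\xi_n)W_n\,\big|\,I_{n+1},X_{n+1}\bigr].
  \]
  Among all functions of $I_{n+1}$, the best mean-square approximation
  of $U_{n+1}$ is $\bar U_{n+1}$. Using Jensen's inequality and the
  independence of $\xi_n$ and $\mathcal{F}_n$, we conclude that
  \[
    \E W_{n+1}^2\le\E(U_{n+1}-\bar U_n)^2
    \le\E[(1-\xi_n)W_n^2]=(1-\alpha)\,\E W_n^2 . \qedhere
  \]
\end{proof}

\end{document}
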